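# High-Accuracy Posterior Sampling from Moreau Scores without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Wang and Liu (2026) sample a posterior $\pi\propto e^{-\beta f-g}$ using the gradient of $f$ and the proximal operator of $g$. Their Wasserstein bound requires convexity and contains a term that does not decrease with the number of steps. We remove both restrictions with a different sampler that calls the same two oracles.

The potential $g$ may be any lower semicontinuous function that is bounded below, and its values are never used. Let $C_P$ be the Poincaré constant of $\pi$, and let $\lambda$ be a scale at which Moreau smoothing increases the normalizing constant by a bounded factor. From a warm start, we reach total variation error $\varepsilon$ with $\widetilde O(1+C_P(\lambda^{-1}+\beta L\sqrt d))$ expected queries, where $\nabla f$ is $L$-Lipschitz.

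For linear inverse problems the cost is $\widetilde O(1+C_P/\lambda)$, and we prove that this is optimal up to logarithms. In the original convex setting no warm start is needed. The analysis also saves a factor of $d$ over the bound of Vempala and Wibisono (2026) for nonconvex bodies.

## 1 Introduction

A Bayesian inverse problem asks for samples of a signal $x\in\mathbb R^d$ given a measurement $y$. The posterior has the form

$$
\pi(x)\propto e^{-U(x)},\qquad U=F+g,\qquad F=\beta f_y, \tag{1}
$$

where $f=f_y$ is a smooth data-fit term and $g$ is the prior potential. A learned prior is often available only as a maximum a posteriori denoiser, that is, as the proximal operator of $g$.

Proximal-based generative modeling (PGM; Zhang et al., 2026) inserts this operator into a reverse diffusion in place of the posterior mean. For convex $f$ and convex $g$ with compact domain, their Theorem 4.3 states

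$$
\mathcal W_1(\mathrm{Law}(\bar x_K),\pi)\le D_1e^{-m_\mu T}+D_2M+D_3(\text{step size})^{1/2}. \tag{2}
$$

Here $M$ bounds the discrepancy between the true score and its proximal substitute. It is fixed by the problem, so further computation does not reduce it.

Existing high-accuracy methods need more structure, such as convexity of $g$ (Liu & Chewi, 2026; Sun, 2026), Lipschitz or Hölder regularity (Fan et al., 2023; Chen et al., 2026a), or a uniform target (Vempala & Wibisono, 2026). This leaves a basic question.

*How many proximal queries does accurate posterior sampling take when the prior is neither convex nor continuous?*

This paper makes three contributions.

- **A comparison for general priors.** One ratio of normalizing constants controls an exponential moment of the Moreau score under Gaussian noise, with no dependence on dimension (Lemma 3.1).
- **Convergence without convexity or an error floor.** Two randomized tests turn proximal outputs into an almost exact denoising step. This gives our main result, Theorem 4.3. Under the assumptions of (2), it yields any accuracy $\varepsilon$ at a cost polylogarithmic in $1/\varepsilon$ (Corollary 4.6).
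- **A matching lower bound.** The dependence on $C_P/\lambda$ cannot be improved beyond logarithms, even with global proximal queries at every scale (Theorem 4.4).

## 2 Background

Throughout, $\nabla F$ is $\beta L$-Lipschitz. The function $g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and bounded below, and $0<\int e^{-U}<\infty$. Neither function is assumed convex. Constants in $O(\cdot)$ are absolute.

### 2.1 Moreau envelopes

For $s>0$ define

$$
g^s(x)=\min_u\Big\{g(u)+\frac{\|x-u\|^2}{2s}\Big\},\qquad Z_s=\int e^{-F-g^s},
$$

and put $g^0=g$. The proximal oracle returns a minimizer $P_s(x)$, with ties broken by any measurable rule. A *query* is one evaluation of $P_s$ or of $\nabla F$. At a fixed scale $\lambda$ we write

$$
v(x)=\frac{x-P_\lambda(x)}{\lambda},
$$

so that $-v$ is the Moreau score of the prior.

**Lemma 2.1.**

1. The function $g^\lambda-\|\cdot\|^2/(2\lambda)$ is concave, $\nabla g^\lambda=v$ almost everywhere, and $v$ grows at most linearly.
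2. We have $g^\lambda-g^{2\lambda}\ge\lambda\|v\|^2/4$.
3. The function $H_x(t)=\frac12\|x-P_{1/t}(x)\|^2$ is nonincreasing, and for $0<s\le\lambda$,
$$g^s(x)-g^\lambda(x)=\int_{1/\lambda}^{1/s}H_x(t)\,dt.$$
4. If $Z_s<\infty$ for some $s>0$, then $Z_s\downarrow Z_0$ as $s\downarrow0$. This applies whenever $g$ has bounded domain.

### 2.2 The error floor of PGM

A sharper analysis of the same iteration cannot remove the floor in (2). Take $f=\|x\|^2/2$ and $g=0$, the limiting case of a large box constraint. For noise levels $\lambda_0>\dots>\lambda_K$ and $\Delta_k=\lambda_k-\lambda_{k+1}$, the variance-exploding PGM update is

$$
x_{k+1}=(1-\beta\Delta_k)x_k+\sqrt{\Delta_k\lambda_{k+1}/\lambda_k}\;\xi_k,\qquad \xi_k\sim\mathcal N(0,I).
$$

If $\beta\Delta_k\le1/2$, the coordinate variances satisfy $\sigma_{k+1}^2\le(1-\frac32\beta\Delta_k)\sigma_k^2+\Delta_k$. Hence

$$
\sigma_K^2\le\frac{2}{3\beta}+\sigma_0^2e^{-3\beta(\lambda_0-\lambda_K)/2}.
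$$

The target variance is $1/\beta$. An error of order $\sqrt{d/\beta}$ therefore remains for long horizons and arbitrarily small steps.

### 2.3 The proximal sampler

Our outer loop is the proximal sampler of Lee et al. (2021). It draws $z\sim\mathcal N(x,hI)$ and then draws the next point from

$$
\pi_z\propto e^{-g}m_z,\qquad\text{where}\quad m_z(x)\propto e^{-F(x)-\|x-z\|^2/(2h)}.
$$

This chain preserves $\pi$. The difficulty is to sample $\pi_z$ with our oracles. Define

$$
a_s(z)=\mathbb E_{m_z}e^{-g^s},\qquad r(z)=\frac{a_{2\lambda}(z)}{a_0(z)}\ge1.
$$

The density of $\pi*\mathcal N(0,hI)$ at $z$ is $Z_0^{-1}a_0(z)\int e^{-F(x)}\mathcal N(z;x,hI)\,dx$. Fubini's theorem therefore gives

$$
\mathbb E_{z\sim\pi*\mathcal N(0,hI)}\frac{a_s(z)}{a_0(z)}=\frac{Z_s}{Z_0}. \tag{3}
$$

## 3 Corrected Proximal Sampling

### 3.1 Motivation: a Moreau–Gaussian comparison

PGM is motivated by the fact that Moreau smoothing and Gaussian convolution agree for quadratic potentials. We use an inequality that holds for every $g$.

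**Lemma 3.1.** Let $m=e^{-\psi}$ be a probability density on $\mathbb R^d$ with $\psi$ $(2/\lambda)$-strongly convex. Then

$$
\mathbb E_me^{g^\lambda}\cdot\mathbb E_me^{-g}\le1,
\qquad
\mathbb E_me^{\lambda\|v\|^2/8}\le\Big(\frac{\mathbb E_me^{-g^{2\lambda}}}{\mathbb E_me^{-g}}\Big)^{1/2}. \tag{4}
$$

The first inequality is Maurey's property $(\tau)$ (Maurey, 1991). For $m=m_z$, the right side of the second is $\sqrt{r(z)}$, and (3) controls the mean of $r(z)$. Thus $g^\lambda$ behaves like a Lipschitz function at the points the sampler is likely to query.

### 3.2 Two tests computed from proximal outputs

We call the problem *linear* if $F$ is an explicitly given convex quadratic, as it is for linear measurements with Gaussian noise. Put

$$
B=\begin{cases}\lambda^{-1}&\text{in the linear case},\\ \lambda^{-1}+\beta L\sqrt d&\text{otherwise},\end{cases}
\qquad h=\frac1{1280\,\ell^2B},\qquad\delta=e^{-\ell}. \tag{5}
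$$

The parameter $\ell\ge3$ and a finest scale $s_0\in(0,\lambda]$ are chosen in Section 4. Write $S=\log(\lambda/s_0)$.

**The proposal.** In the linear case, let $q=m_z$ and $R=0$. Otherwise, start at $c=z$ and iterate $c\leftarrow z-h\nabla F(c)$ until

$$
\|\nabla F(c)+(c-z)/h\|\le\sqrt B.
$$

Then let $q=\mathcal N(c,hI)$ and $R(x)=F(x)+\langle c-z,x\rangle/h$.

In both cases $q$ is Gaussian with covariance at most $hI$, and $m_z\propto e^{-R}q$. We denote its mean by $c$.

**The score test at $x$.** This is the first-order rejection step of Chen et al. (2026a), applied to $R+g^\lambda$. Draw $x'\sim q$ and a uniform angle $\theta\in[0,\pi/2]$, and set

$$
\gamma=c+(x-c)\sin\theta+(x'-c)\cos\theta,\qquad
\dot\gamma=(x-c)\cos\theta-(x'-c)\sin\theta,
$$

$$
Y=\tfrac\pi2\langle\nabla R(\gamma)+v(\gamma),\dot\gamma\rangle. \tag{6}
$$

Let $\widehat Y$ be $Y$ clipped to $[-1,1]$. Draw $J\sim\mathrm{Poisson}(2)$ and $J$ copies of $\widehat Y$, independent given $x$. The test passes with probability $\prod_{j\le J}(1-\widehat Y_j)/2$.

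**The scale test at $x$.** Lemma 2.1(3) writes the smoothing error as the integral of a decreasing hazard rate. We can therefore correct it by dynamic thinning (Devroye, 1986). Start at $t=1/\lambda$ and repeat:

1. Draw $E\sim\mathrm{Exp}(1)$ and set $t'=t+E/H_x(t)$, with $t'=\infty$ if $H_x(t)=0$.
2. If $t'>1/s_0$, pass.
3. Otherwise fail with probability $H_x(t')/H_x(t)$. If the test has not failed, set $t\leftarrow t'$.

### 3.3 The sampler

> **Algorithm 1.** Given $x_0$, for $k=0,\dots,K-1$:
>
> 1. Draw $z_k\sim\mathcal N(x_k,hI)$ and build the proposal $q$ for $z_k$.
> 2. Draw independent points $x\sim q$ until one passes both tests. Call it $x_{k+1}$.
>
> Return $x_K$.

## 4 Theoretical Results

**Assumption 4.1.** Constants $C_P,\lambda>0$ and $\alpha,w\ge1$ are known such that the following hold.

1. *Poincaré inequality.* $\mathrm{Var}_\pi\varphi\le C_P\,\mathbb E_\pi\|\nabla\varphi\|^2$ for all smooth bounded $\varphi$ with bounded gradient.
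2. *Moreau scale.* $Z_{2\lambda}\le\alpha Z_0$.
3. *Warm start.* $\mathrm{Law}(x_0)\le w\pi$.

For priors with bounded domain, the second condition only defines a scale. By Lemma 2.1(4), it holds with $\alpha=2$ for all small enough $\lambda$.

We first describe a single denoising step.

**Proposition 4.2.** If $r(z)\le1/\delta$, then step 2 of Algorithm 1 uses $O(r(z)(\ell+S))$ expected queries. Its output law $\widehat\pi_z$ satisfies

$$
\mathrm{TV}(\widehat\pi_z,\pi_z)\le\delta^2+\frac{a_{s_0}(z)}{a_0(z)}-1.
$$

**Theorem 4.3 (Main theorem).** Let Assumption 4.1 hold and let $0<\varepsilon\le1/2$. Set

$$
\kappa=1+C_PB,\qquad\ell=C_0\log\frac{w\alpha\kappa}{\varepsilon},\qquad K=\Big\lceil\Big(1+\frac{C_P}{h}\Big)\log\frac{2w}{\varepsilon}\Big\rceil,
$$

where $C_0$ is a large absolute constant. Choose $s_0\le\lambda$ with $Z_{s_0}\le(1+\delta)Z_0$. There is a number

$$
N=O\big(w\,\alpha\,\kappa\,\ell^3(\ell+S)\big)
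$$

such that Algorithm 1, stopped with an arbitrary output if it would exceed $2N/\varepsilon$ queries, satisfies

$$
\mathrm{TV}(\mathrm{Law}(\text{output}),\pi)\le\varepsilon,\qquad\mathbb E[\text{number of queries}]\le2N.
$$

The finest scale enters only through its logarithm $S$. In particular, $S=O(\ell)$ whenever $Z_s/Z_0-1=O(\sqrt{s/\lambda})$. In the linear case, $d$, $\beta$ and $L$ do not appear explicitly in the bound.

The next result shows that linear dependence on $\kappa$ is necessary.

**Theorem 4.4 (Lower bound).** For each $d\ge2$ there is a family of potentials $g$, with $F=0$, that satisfy Assumption 4.1 with

$$
w=2,\qquad\alpha=3,\qquad C_P=2^d,\qquad\lambda=1/(120d^4).
$$

They share one warm start, and $Z_s/Z_0\le1+\sqrt{2s/\lambda}$ for $s\le2\lambda$.

Suppose a randomized algorithm makes at most $10^{-4}\,2^d$ expected queries on every member. It may query $P_s$ at any scale, query values of $g$, and draw freely from the warm start. Then on some member its error is at least $1/24$ in total variation and at least $\sqrt d/12$ in $\mathcal W_1$. Thus $\Omega(\kappa/\log^4\kappa)$ queries are required.

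We next give ways to bound the Moreau scale.

**Proposition 4.5.**

1. If $g$ is $G$-Lipschitz, then $Z_s/Z_0\le e^{sG^2/2}$.
2. Let $F$ and $g$ be convex, and let $\mathbb B$ be a closed ball with centre $x^\circ$ and radius $\varrho$. Suppose $n\ge d+F(x^\circ)+\sup_{\mathbb B}g-\inf U$. Then $Z_s/Z_0\le1+4n\sqrt s/\varrho$ for $s\le\varrho^2/n^2$.
3. If $g=\min_ig_i$ for finitely many $g_i$, then $Z_s(g)-Z_0(g)\le\sum_i(Z_s(g_i)-Z_0(g_i))$.
4. Suppose $e^{-g}$ is the normalized prior, $e^{-F(x)}=p(y\mid x)$, and $y$ is drawn from the model. Then $\mathbb E_y[Z_s/Z_0]=\int e^{-g^s}$.

Parts 2 and 3 cover minima of convex potentials, which may have jumps and nonconvex domains. Part 4 shows that, on average over the data, the growth of $Z_s$ depends only on the prior.

We now return to the setting of (2).

**Corollary 4.6 (Convex case, no warm start).** Let $f$ be $m$-strongly convex with $m\ge0$. Let $g$ be convex with compact domain $\mathcal X$ of diameter $D$. Suppose we are given a closed ball $\mathbb B\subset\operatorname{int}\mathcal X$ of radius $\varrho$, a number $n$ as in Proposition 4.5(2), and a Lipschitz constant $G_0$ of $U$ on $\mathbb B$. Such data always exist.

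Put $\sigma^2=\min\{D^2,1/(\beta m)\}$. Then we can achieve $\mathrm{TV}\le\varepsilon$ and $\mathcal W_1\le2D\varepsilon$ with

$$
\widetilde O\Big(n\sqrt d+n\sigma^2\big(n^2/\varrho^2+\beta L\sqrt d\big)\Big)
$$

expected queries. The hidden factor is polylogarithmic in $1/\varepsilon$, $G_0D$, $D/\varrho$ and the displayed bound.

For nonconvex priors, one prior sample can replace the warm start when the tempered posteriors are well behaved.

**Corollary 4.7 (Start from the prior).** Suppose $f$ varies by at most $\Delta$ on the domain of $g$. Suppose the same $C_P,\lambda,\alpha,s_0$ are valid at every inverse temperature in $(0,\beta]$. Then, starting from one prior sample, error $\varepsilon$ in total variation costs $\widetilde O((1+\beta\Delta)\alpha\kappa)$ expected queries.

Finally, the analysis applies to the membership model.

**Corollary 4.8 (Nonconvex bodies).** Let $\pi$ be uniform on a compact set $\mathcal X$ and have Poincaré constant $C_P$. Suppose that for all $t>0$,

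$$
\mathrm{vol}\{x:\mathrm{dist}(x,\mathcal X)\le t\}\le\alpha_0(1+t/\varrho)^d\,\mathrm{vol}\,\mathcal X.
$$

From a $w$-warm start, error $\varepsilon$ in total variation costs $O(w\alpha_0(1+C_Pd^2/\varrho^2)\ell^3)$ expected membership queries. Here $\ell$ is as in Theorem 4.3, with $\alpha=5\alpha_0$ and $B=2d^2/\varrho^2$.

Under these hypotheses, the bound of Vempala and Wibisono (2026, Theorem 1) has $d^3$ in place of $d^2$. Their guarantee is in Rényi divergence.

## 5 Conclusion

The proximal operator of a prior suffices for high-accuracy posterior sampling without convexity or continuity. From a warm start, the cost is governed by the Poincaré constant and the growth of the Moreau normalizing constant. For linear inverse problems with bounded $w$ and $\alpha$, the worst-case query complexity is $C_P/\lambda$ up to logarithms.

## Outline of Appendices

Appendix A discusses earlier work and limitations. Appendix B proves the statements about envelopes, and Appendix C analyzes the denoising step. Appendix D proves the main theorem and its corollaries. Appendix E proves the lower bound.

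## A Related Work and Limitations

### A.1 Connections with existing algorithms

**Proximal samplers.** The outer chain and its convergence rate are due to Lee et al. (2021) and Chen et al. (2022). Fan et al. (2023) and Chen et al. (2026a) implement it under global regularity bounds. Our score test is taken from the latter work, and Lemma 3.1 replaces its regularity assumption. The Gaussian arc in (6) is the Maurey–Pisier interpolation (Pisier, 1986).

**Composite targets.** Liu and Chewi (2026) assume that $g$ is convex and that Gaussian tilts of $e^{-g}$ can be sampled exactly. Renaud et al. (2025) allow weakly convex $g$, with a bias that depends on the step size.

Sun (2026) fixes a Moreau scale through a bounded mass ratio and removes the smoothing bias by rejection. That method uses convexity and values of $g$, while our scale test uses neither. The layer-cake computation in Appendix B.3 also appears there.

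**Nonconvex sets.** The averaging in (3) and the discarding of rare bad points follow Kook et al. (2024). Assumption 4.1(2) is a functional counterpart of the volume growth condition of Vempala and Wibisono (2026), which is the closest nonconvex result.

**Lower bounds.** Zhou and Suzuki (2026) hide a region of large mass to prove a lower bound linear in the condition number for smooth potentials with a local oracle. A proximal oracle solves a global minimization problem and could locate such a region directly. Our construction prevents this with a null set of decoy minimizers.

### A.2 Limitations

- The general theorem needs a Poincaré inequality and a warm start, or the tempering hypothesis of Corollary 4.7.
- As in the analysis of PGM, the proximal operator is exact. Training error is not treated.
- The posterior must have a density on $\mathbb R^d$.
- Theorem 4.4 concerns $\kappa$ over the nonconvex class. We do not claim that the term $\beta L\sqrt d$ or the polynomial in Corollary 4.6 is optimal. Smoothness or convexity permits faster specialized methods (Chen et al., 2026b; Sun, 2026).

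## B Properties of the Moreau Approximation

### B.1 Proof of Lemma 2.1

(1) The function $g^\lambda-\|\cdot\|^2/(2\lambda)$ is a finite-valued infimum of affine functions. Hence $g^\lambda$ is locally Lipschitz and differentiable almost everywhere.

The quadratic $g(P_\lambda(x))+\|\cdot-P_\lambda(x)\|^2/(2\lambda)$ touches $g^\lambda$ from above at $x$. This identifies the gradient as $v(x)$ wherever it exists. Linear growth follows from $\lambda\|v\|^2/2\le g^\lambda-\inf g$, since $g^\lambda$ grows at most quadratically.

(2) Use $P_\lambda(x)$ as a competitor in the definition of $g^{2\lambda}(x)$.

(3) The map $t\mapsto g^{1/t}(x)$ is an infimum of affine functions, and $H_x(t)$ is the slope of one that is active at $t$. So the map is concave with supergradient $H_x$. Both claims follow.

(4) Lower semicontinuity and the lower bound on $g$ give $g^s\uparrow g$. Now apply dominated convergence. If the domain $\mathcal X$ is bounded, then $g^s\ge\inf g+\mathrm{dist}(\cdot,\mathcal X)^2/(2s)$, so $Z_s<\infty$ whenever $s\beta L<1$. ∎

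### B.2 Proof of Lemma 3.1

For all $x$ and $u$,

$$
\frac{g^\lambda(x)-g(u)}2\le\frac{\|x-u\|^2}{4\lambda}\le\frac{\psi(x)+\psi(u)}2-\psi\Big(\frac{x+u}2\Big).
$$

The Prékopa–Leindler inequality states that if $\sqrt{\phi_1(x)\phi_2(u)}\le\phi_3(\frac{x+u}2)$ for nonnegative measurable functions, then $\int\phi_1\int\phi_2\le(\int\phi_3)^2$. Applying it to $e^{g^\lambda-\psi}$, $e^{-g-\psi}$ and $e^{-\psi}$ gives the first claim.

By Lemma 2.1(2) and Cauchy–Schwarz,

$$
\mathbb E_me^{\lambda\|v\|^2/8}\le\mathbb E_me^{(g^\lambda-g^{2\lambda})/2}\le\big(\mathbb E_me^{g^\lambda}\;\mathbb E_me^{-g^{2\lambda}}\big)^{1/2}.
$$

The first claim now gives the second. ∎

### B.3 Proof of Proposition 4.5

(1) A $G$-Lipschitz function satisfies $g^s\ge g-sG^2/2$.

(2) Let $\theta>0$ and $\|x-p\|\le\theta\varrho$. Put $\tilde x=(x+\theta x^\circ)/(1+\theta)$. We can also write $\tilde x=(p+\theta u)/(1+\theta)$, where $u=x^\circ+(x-p)/\theta\in\mathbb B$.

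Apply convexity of $F$ to the first representation and convexity of $g$ to the second. Since $U(\tilde x)\ge\inf U$, we get

$$
U(\tilde x)\le F(x)+g(p)+\theta(n-d). \tag{7}
$$

Take $p=P_s(x)$ and change variables from $x$ to $\tilde x$. This gives

$$
\int_{\|x-P_s(x)\|\le\theta\varrho}e^{-F(x)-g(P_s(x))}dx\le e^{\theta(n-d)}(1+\theta)^dZ_0\le e^{\theta n}Z_0.
$$

Let $\rho$ be a Rayleigh variable, so that $\mathbb P(\sqrt s\rho\ge t)=e^{-t^2/(2s)}$. Averaging over $\theta=\sqrt s\rho/\varrho$ gives $Z_s/Z_0\le\mathbb Ee^{a\rho}$ with $a=n\sqrt s/\varrho$. Since $\mathbb Ee^\rho<5$, convexity in $a$ yields $\mathbb Ee^{a\rho}\le1+4a$ for $a\le1$.

(3) We have $e^{-g^s}=\max_ie^{-g_i^s}$. Also $\max_i b_i-\max_ic_i\le\sum_i(b_i-c_i)$ whenever every $b_i\ge c_i$. Integrate this inequality against $e^{-F}$.

(4) The measurement has density $Z_0(y)$. The expectation is therefore $\iint p(y\mid x)e^{-g^s(x)}\,dx\,dy=\int e^{-g^s}$. ∎

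## C Analysis of the Denoising Step

### C.1 The scale test

**Lemma C.1.** The scale test passes with probability $T(x)=e^{-(g^{s_0}(x)-g^\lambda(x))}$. Its expected number of queries is at most $5+2S+\lambda\|v(x)\|^2$.

*Proof.* Realize the test with a unit-rate Poisson process on $[1/\lambda,1/s_0]\times[0,\infty)$. The test scans from left to right and inspects the next point below the last computed value of $H_x$. It fails if that point lies below the graph of $H_x$.

Since $H_x$ is nonincreasing, no point below the graph is skipped. The passing probability is thus $\exp(-\int H_x)$, which equals $T(x)$ by Lemma 2.1(3).

There is one initial query and one query per inspected point. Each inspection $t\to t'$ is of at least one of the following kinds.

- $H_x(t')>H_x(t)/2$. Such an inspection ends the test with conditional probability at least $1/2$, so their expected number is at most 2.
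- $H_x(t')\le H_x(t)/2$ and $H_x(t)>s_0$. There are at most $1+\log_2^+(H_x(1/\lambda)/s_0)$ of these.
- $H_x(t)\le s_0$. These points lie in a fixed rectangle of area at most 1, so their expected number is at most 1.

Finally, $H_x(1/\lambda)/s_0=e^S\lambda\|v(x)\|^2/2$. ∎

### C.2 Proof of Proposition 4.2

Fix $z$ and abbreviate $m=m_z$, $r=r(z)$ and $a_s=a_s(z)$.

**Step 1: Gaussian interpolation.** Let $\varphi$ be locally Lipschitz with a gradient of at most linear growth. Take $x\sim q$ and put $Y_\varphi=\frac\pi2\langle\nabla\varphi(\gamma),\dot\gamma\rangle$.

For each angle, $\gamma\sim q$, and $\dot\gamma$ is an independent centred Gaussian with covariance at most $hI$. By Fubini's theorem, almost every arc meets the nondifferentiability set of $\varphi$ only at a null set of angles. Integrating along the arc gives the first identity below. Conditioning on $\gamma$ and using $\pi^2/8\le5/4$ gives the second:

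$$
\mathbb E[Y_\varphi\mid x]=\varphi(x)-\mathbb E_q\varphi,\qquad
\mathbb Ee^{uY_\varphi}\le\mathbb E_qe^{\frac54u^2h\|\nabla\varphi\|^2}\quad(u\in\mathbb R). \tag{8}
$$

**Step 2: moments under the proposal.** Outside the linear case, the stopping rule for $c$ gives

$$
\|\nabla R(x)\|^2\le2B+2(\beta L)^2\|x-c\|^2.
$$

Since $(\beta L)^2d\le B^2$ and $hB\le1$,

$$
\mathbb E_qe^{\|\nabla R\|^2/(16B)}\le e^{1/8}\Big(1-\frac1{4d}\Big)^{-d/2}\le2. \tag{9}
$$

In the linear case (9) is trivial. By (8), (9) and Jensen's inequality, $\mathbb E_qe^{\pm(R-\mathbb E_qR)}\le2$. Consequently,

$$
\mathbb E_m(dq/dm)^2=\mathbb E_qe^R\;\mathbb E_qe^{-R}\le4.
$$

The potential of $m$ is $1/(2h)$-strongly convex, and $1/(2h)\ge2/\lambda$. Lemma 3.1 and Cauchy–Schwarz give

$$
\mathbb E_qe^{\lambda\|v\|^2/16}\le2r^{1/4}. \tag{10}
$$

Let $V=R+g^\lambda$, so that $Y=Y_V$ almost surely. Since $1/B\le\lambda$, another use of Cauchy–Schwarz with (9) and (10) gives $\mathbb E_qe^{\|\nabla V\|^2/(64B)}\le2r^{1/8}$.

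Our choice of $h$ satisfies $\frac54(4\ell)^2h=1/(64B)$. Hence (8) with $u=\pm4\ell$ yields

$$
\mathbb Ee^{4\ell|Y|}\le4r^{1/8}\le4\delta^{-1/8}. \tag{11}
$$

**Step 3: the clipping error.** Put $\bar V(x)=\mathbb E[Y\mid x]=V(x)-\mathbb E_qV$ and $\widehat V(x)=\mathbb E[\widehat Y\mid x]\in[-1,1]$. By the Poisson generating function, the score test passes with probability $e^{-1-\widehat V(x)}$.

Conditional Jensen gives

$$
|e^{-\bar V}-e^{-\widehat V}|\le e\big(e^{|\bar V-\widehat V|}-1\big)\le\mathbb E\big[e^{|Y|}\mathbf 1_{|Y|>1}\mid x\big].
$$

Using (11) and $\ell\ge3$, we obtain

$$
\mathbb E_q|e^{-\bar V}-e^{-\widehat V}|\le4e^{1-4\ell}\delta^{-1/8}\le\delta^3. \tag{12}
$$

**Step 4: accuracy.** A single trial produces an accepted point with subprobability density $\widehat p=e^{-1-\widehat V}Tq$. Compare it with $p=e^{-1-\bar V}Tq$, which is proportional to $e^{-g^{s_0}}m$.

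Since $T\le1$, (12) gives $\int|\widehat p-p|\le\delta^3/e$. Moreover, $\mathbb E_qe^{-\bar V}\ge1$, $a_{s_0}\ge a_0$ and $a_\lambda\le a_{2\lambda}$. Therefore

$$
\int p=e^{-1}\,\mathbb E_q[e^{-\bar V}]\,\frac{a_{s_0}}{a_\lambda}\ge\frac1{er}.
$$

The normalizations of $\widehat p$ and $p$ thus differ in total variation by at most $\int|\widehat p-p|\big/\int p\le r\delta^3\le\delta^2$.

The normalization of $p$ dominates $(a_0/a_{s_0})\pi_z$. Its distance from $\pi_z$ is therefore at most $a_{s_0}/a_0-1$. This proves the error bound.

**Step 5: cost.** A trial succeeds with probability $\int\widehat p\ge(1-\delta^2)/(er)\ge1/(3r)$. The score test uses at most four expected queries.

By (10) and Jensen's inequality, $\mathbb E_q\lambda\|v\|^2=O(\ell)$. Lemma C.1 then bounds the expected cost of a trial by $O(\ell+S)$. Trials are independent and identically distributed, so Wald's identity completes the proof. ∎

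## D Convergence Results

### D.1 The ideal chain

The following rate is due to Chen et al. (2022). We include a proof that needs no regularity of $\pi$.

**Lemma D.1.** Under Assumption 4.1, the laws $\mu_k$ of the exact proximal sampler satisfy $\mu_k\le w\pi$ and

$$
\mathrm{TV}(\mu_k,\pi)\le\tfrac12\sqrt w\,(1+h/C_P)^{-k}.
$$

*Proof.* The first claim follows from invariance of $\pi$.

For bounded $\varphi$, put $Q\varphi(x)=\mathbb E\varphi(x+\sqrt h\xi)$ with $\xi\sim\mathcal N(0,I)$. Then $\sqrt h\,\nabla Q\varphi(x)=\mathbb E[\xi\,\varphi(x+\sqrt h\xi)]$. Bessel's inequality gives $\mathrm{Var}(\varphi(z)\mid x)\ge h\|\nabla Q\varphi(x)\|^2$.

For $x\sim\pi$, the law of total variance and the Poincaré inequality now give

$$
\mathrm{Var}\,\varphi(z)\ge(1+h/C_P)\,\mathrm{Var}_\pi Q\varphi.
$$

By density, $Q:L^2(\pi*\mathcal N(0,hI))\to L^2(\pi)$ has squared norm at most $(1+h/C_P)^{-1}$ on mean-zero functions. The transition operator is the self-adjoint operator $QQ^*$. Apply it $k$ times to $d\mu_0/d\pi-1$, whose norm is at most $\sqrt w$. ∎

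### D.2 The cost of the proposal

**Lemma D.2.** If $\mathrm{Law}(z)\le w\,\pi*\mathcal N(0,hI)$, then building $q$ takes $O(\ell)$ expected queries.

*Proof.* The linear case needs no queries. Otherwise, the residual $\nabla F(c)+(c-z)/h$ starts at $\nabla F(z)$ and contracts by a factor $h\beta L\le1/(2\sqrt d)$ per iteration. The number of queries is at most

$$
2+\frac{\log(1+\|\nabla F(z)\|^2/B)}{\log(4d)}. \tag{13}
$$

Put $W=F+g^\lambda$ and $\nu=e^{-W}/Z_\lambda$. The function $W-B\|\cdot\|^2/2$ is concave, so $\Delta W\le Bd$ in distributions. Test this inequality against $\chi^2e^{-W}$ for a smooth cutoff $\chi$, and apply Young's inequality. The result is

$$
\tfrac12\mathbb E_\nu[\chi^2\|\nabla W\|^2]\le Bd+2\,\mathbb E_\nu\|\nabla\chi\|^2.
$$

Letting $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$ gives $\mathbb E_\nu\|\nabla W\|^2\le2Bd$.

Lemma 2.1(2) and Jensen's inequality give $\lambda\mathbb E_\nu\|v\|^2/4\le\log(Z_{2\lambda}/Z_\lambda)\le\log\alpha$. Since $\pi\le\alpha\nu$,

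$$
\mathbb E_\pi\|\nabla F\|^2\le\alpha B(4d+8\log\alpha).
$$

Finally, $(\beta L)^2hd\le B$, so $\mathbb E\|\nabla F(z)\|^2=O(w\alpha^2Bd)$. Apply Jensen's inequality to (13). ∎

### D.3 Proof of Theorem 4.3

Call a procedure an *$(\eta,N)$-run for $\pi$* if it can be coupled with $x^*\sim\pi$ as follows. There is an event $\mathcal E$ of probability at least $1-\eta$ on which it returns $x^*$, and $\mathbb E[\text{cost}\cdot\mathbf 1_{\mathcal E}]\le N$.

Suppose such a run is capped at $N/\eta$ queries. By Markov's inequality its error is at most $2\eta$. Its expected cost is at most $N+\eta\cdot N/\eta=2N$. It therefore suffices to show that the uncapped algorithm is an $(\varepsilon/2,N)$-run.

Let $(x_k^*,z_k^*)$ be the ideal chain started at $x_0$. At each $z_k^*$, run the implemented denoising step and couple its output maximally with $x_{k+1}^*$. Couple $x_K^*$ maximally with $x^*\sim\pi$. Algorithm 1 can be realized by following these steps until the first disagreement and continuing independently afterwards.

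Let $\mathcal E$ be the event that all these couplings succeed and that $r(z_k^*)\le1/\delta$ for every $k<K$.

By Lemma D.1, $\mathrm{Law}(z_k^*)\le w\,\pi*\mathcal N(0,hI)$. Identity (3) then gives

$$
\mathbb E\,r(z_k^*)\le w\alpha,\qquad\mathbb E\Big[\frac{a_{s_0}(z_k^*)}{a_0(z_k^*)}-1\Big]\le w\delta.
$$

Markov's inequality, Proposition 4.2 and Lemma D.1 imply

$$
\mathbb P(\mathcal E^c)\le K(w\alpha\delta+\delta^2+w\delta)+\varepsilon/4.
$$

We have $K=O(\kappa\ell^3)$ and $\delta=(\varepsilon/(w\alpha\kappa))^{C_0}$. So the right side is at most $\varepsilon/2$ when $C_0$ is large.

By Proposition 4.2 and Lemma D.2,

$$
\mathbb E[\text{cost}\cdot\mathbf 1_{\mathcal E}]\le\sum_{k<K}O\big(\ell+(\ell+S)\,\mathbb E\,r(z_k^*)\big)=O\big(w\alpha\kappa\ell^3(\ell+S)\big).\qquad∎
$$

### D.4 Proofs of the corollaries

Runs can be concatenated, and their parameters $\eta$ and $N$ add. To see this, analyze each run from the exact sample coupled to the preceding output, and intersect the good events. For $p$ stages we use accuracy $\varepsilon/p$ in each stage and impose one cap on the total cost.

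**Proof of Corollary 4.6.** We use Gaussian cooling (Cousins & Vempala, 2018). Let $\nu_b\propto e^{-U-b\|x-x^\circ\|^2/2}$, with normalizing constant $Z(b)$.

*Initialization.* Put $\varrho_0=1/(G_0+1/\varrho)$ and $b_0=2d/\varrho_0^2$. Draw from $\mathcal N(x^\circ,I/b_0)$ conditioned on $\|x-x^\circ\|\le\varrho_0$. This event has probability at least $1/2$, and on it $U\le U(x^\circ)+1$.

A subgradient of $U$ at $x^\circ$ has norm at most $G_0$, so

$$
Z(b_0)\le e^{-U(x^\circ)+1/4}\int e^{-b_0\|x\|^2/2}dx.
$$

The initial law is therefore at most $2e^{5/4}\nu_{b_0}\le7\nu_{b_0}$.

*Schedule.* Let $b_{j+1}=b_j/(1+1/n)^2$. Inequality (7) with $p=x$ and $\theta=1/n$, followed by the change of variables $x\mapsto\tilde x$, gives $Z(b_{j+1})\le eZ(b_j)$. Hence $\nu_{b_j}\le e\,\nu_{b_{j+1}}$.

Once $b_j\le D^{-2}$, we have $\nu_{b_j}\le e^{1/2}\pi$ and take a final stage with $b=0$. There are $O(n\log(b_0D^2))$ stages.

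*Cost of a stage.* Absorb the added quadratic into $F$. Proposition 4.5(2) still applies with the same $n$. We may therefore take $\lambda=\varrho^2/(2n^2)$, $\alpha=5$ and $s_0=\lambda\delta^2/8$.

A log-concave law on a convex set of diameter $D$ has $C_P\le D^2$ (Ferone et al., 2012). An $a$-strongly log-concave law has $C_P\le1/a$ (Brascamp & Lieb, 1976). Since the smoothness constant is now $\beta L+b$, every stage has

$$
\kappa\le1+\sqrt d+\sigma^2(2n^2/\varrho^2+\beta L\sqrt d).
$$

Summing the costs proves the total variation claim. For the Wasserstein claim, replace any output farther than $D$ from $x^\circ$ by $x^\circ$. ∎

**Proof of Corollary 4.7.** Increase the inverse temperature from $0$ to $\beta$ in $\max\{1,\lceil\beta\Delta\rceil\}$ equal steps. Each target is at most $e$ times the next. Apply Theorem 4.3 at each stage with $w=e$. ∎

**Proof of Corollary 4.8.** Here $F=0$ and $g^s=\mathrm{dist}(\cdot,\mathcal X)^2/(2s)$. The Rayleigh representation from Appendix B.3 gives $Z_s/Z_0\le\alpha_0\mathbb Ee^{\rho d\sqrt s/\varrho}$. So we may take $\lambda=\varrho^2/(2d^2)$ and $\alpha=5\alpha_0$.

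Replace both tests by the membership test, as in Kook et al. (2024). The denoising step is then exact and uses $1/a_0(z)$ expected queries.

Lemma 3.1 at scale $2h$ gives $\mathbb E_{m_z}e^{g^{2h}}\le1/a_0$. Since $g^{2\lambda}=(h/\lambda)g^{2h}$, Jensen's inequality gives $a_{2\lambda}\ge a_0^{h/\lambda}$. Whenever $r\le e^\ell$, it follows that

$$
1/a_0\le r^{1/(1-h/\lambda)}\le r\,e^{2h\ell/\lambda}\le2r.
$$

The proof of Theorem 4.3 now applies with cost $2r(z)$ per step. ∎

## E Proof of Theorem 4.4

**The family.** Put $\Lambda=2^d$, $\mathcal C=[-1,1]^d$ and $\eta=d^{-2}$. Let $\Gamma=\eta\mathbb Z^d\cap\mathcal C$. For $\omega\in\{\pm1\}^d$, let $O_\omega$ be the open orthant with signs $\omega$, and let

$$
Q_\omega=\{x:1/(2d)\le\omega_ix_i\le1\text{ for all }i\}.
$$

Define $g_\omega$ to be $-\log\Lambda$ on $\Gamma\cup Q_\omega$, zero on the rest of $\mathcal C$, and $+\infty$ outside $\mathcal C$. Define $g_\varnothing$ in the same way with $Q_\omega$ omitted. These functions are lower semicontinuous. The oracle returns the lexicographically smallest minimizer.

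**Verification of the assumptions.** The volume $V_0=(1-\frac1{2d})^d$ of $Q_\omega$ lies in $[1/2,1]$. Thus $Z_0=\Lambda+(\Lambda-1)V_0\in[\Lambda,2\Lambda]$, and the uniform law on $\mathcal C$ is 2-warm.

That uniform law has Poincaré constant less than 1. The target density varies by a factor of $\Lambda$ on $\mathcal C$. Comparing variances and Dirichlet forms gives $C_P\le\Lambda$.

Let $\theta=\sqrt{s/(2\lambda)}\le1$ and $t=\int_{\mathbb R}e^{-u^2/(2s)}du$. Our choice of $\lambda$ gives $t\le\theta\eta/3$. Apply Proposition 4.5(3) to the three pieces $\mathcal C$, $Q_\omega$ and $\Gamma$, and use $|\Gamma|\le(3/\eta)^d$:

$$
\begin{aligned}
Z_s-Z_0&\le\big[(2+t)^d-2^d\big]+\Lambda\big[(1+t)^d-1\big]+\Lambda(3t/\eta)^d\\
&\le\Lambda(3dt+\theta^d)\le2\Lambda\theta.
\end{aligned}
$$

This proves the stated growth bound, and $\alpha=3$ follows.

**A query tests only one orthant.** Let $x\notin O_\omega$. Projecting $x$ onto $\mathcal C$ and rounding its coordinates gives a point $p\in\Gamma$ with

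$$
\|x-p\|^2\le\mathrm{dist}(x,\mathcal C)^2+\frac1{4d^3}.
$$

Some coordinate has $\omega_ix_i\le0$. Hence every $u\in Q_\omega$ satisfies

$$
\|x-u\|^2\ge\mathrm{dist}(x,\mathcal C)^2+\frac1{4d^2}.
$$

Both $g_\omega$ and $g_\varnothing$ attain their minimum at $p$. So at every scale, neither proximal problem at $x$ has a minimizer in $Q_\omega$. The two functions agree outside $Q_\omega$. Their proximal oracles, and their values, therefore agree at $x$.

**Indistinguishability.** Choose $\omega$ uniformly. Run the algorithm on $g_\varnothing$ for at most $\Lambda/100$ queries. Let $X'$ be its output, with $X'=0$ if it has not finished. This run is independent of $\omega$.

The orthants are disjoint, so this run queries a point of $O_\omega$ with probability at most $1/100$. By Markov's inequality, the run on $g_\omega$ exceeds $\Lambda/100$ queries with probability at most $1/100$. With shared randomness, its output $X$ therefore equals $X'$ with probability at least $49/50$.

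Let $\varphi_\omega(x)=\langle\omega,\mathrm{proj}_{\mathcal C}(x)\rangle/\sqrt d$. This function is 1-Lipschitz and bounded in absolute value by $\sqrt d$. Independence gives $\mathbb E\varphi_\omega(X')=0$, and hence $\mathbb E\varphi_\omega(X)\le\sqrt d/25$.

The target is a mixture of the uniform laws on $\mathcal C$ and $Q_\omega$. The second has weight $(\Lambda-1)V_0/Z_0\ge1/4$. The mean of $\varphi_\omega$ is zero under the first law and at least $\sqrt d/2$ under the second. Its target mean is thus at least $\sqrt d/8$.

For some $\omega$, the output mean and the target mean therefore differ by at least

$$
\Big(\frac18-\frac1{25}\Big)\sqrt d\ge\frac{\sqrt d}{12}.
$$

The Lipschitz bound on $\varphi_\omega$ gives $\mathcal W_1\ge\sqrt d/12$, and its uniform bound gives $\mathrm{TV}\ge1/24$. Finally, $\kappa=1+120d^42^d$, so $2^d=\Omega(\kappa/\log^4\kappa)$. ∎
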